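# A Cascade of Clustering Thresholds in Random $K$-SAT at Large $K$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two solutions of a formula lie in the same $d$-cluster if they are joined by a sequence of solutions with steps of Hamming length at most $d$. We determine how the number of $d$-clusters of random $K$-SAT on $N$ variables depends on $d$. The result is rigorous and holds to leading order at large $K$, with $N\to\infty$ taken first. It covers clause densities up to $2^K(\ln2-\varepsilon)$ and all $d\le NK^{-1-\varepsilon}$ away from an explicit sequence of crossover scales. At density $c\,2^K/K$ the complexity is a step function of $d$, equal on its $j$-th step to the positive part of $\ln 2-c/K+\ln\mathbb P(\mathrm{Poisson}(c)\ge j)$. The first step ends at $d\simeq\ln N/\ln K$, and the $j$-th, for $j\ge2$, at $d=NK^{-j/(j-1)+o(1)}$. Each step has its own clustering threshold, asymptotic to $c_j2^K/K$ with $c_j$ the median of the Gamma$(j)$ law, below which all solutions form one cluster. For fixed $c\notin\{c_1,c_2,\dots\}$ this locates the smallest $d$ that connects the whole solution space.

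*Key words:* Satisfiability; K-SAT; Clustering; Complexity; Phase Transition; Bootstrap Percolation

## 1 Introduction

A random $K$-SAT formula consists of $M=\lfloor\alpha N\rfloor$ independent clauses on $N$ Boolean variables. Each clause is the OR of $K$ distinct, uniformly chosen variables with uniformly chosen signs. The density at which solutions disappear was predicted by the cavity method [15,13]. The prediction was proved for large $K$ by Ding, Sly and Sun [8], and a recent preprint of Achlioptas and Vorobyev [5] treats every $K\ge3$.

The cavity computation rests on a count of clusters of solutions. Mertens, Mézard and Zecchina [13, Sect. 2.2] define a *$d$-cluster* as a connected component of the graph that joins solutions at Hamming distance at most $d$. They call it *constrained* if some variable is constant on it, and the *complexity* is the exponential growth rate of the number of such clusters. They leave open which $d$ should be used, and record the belief that it may grow sublinearly with $N$. Their equations place the onset of constrained clusters at $\alpha_d\simeq2^K\ln K/K$.

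On the rigorous side, well separated clusters were found near the satisfiability threshold in [14,4], and down to $(1+o(1))2^K\ln K/K$ in [1]. At much lower densities, almost all solutions are connected by steps of length $O(\ln N)$ [7]. Wang, Yin, Yu and Zhang [18] have shown that for large $K$ single flips connect almost all solutions up to $(1+o(1))2^K\ln K/K$. A statement about almost all solutions does not bound the number of clusters, since a count gives a cluster of one atypical solution the same weight as the giant cluster. The role of $d$ is much better understood in random XORSAT, where linearity makes all clusters translates of each other [2,10].

This paper answers the question of [13] to leading order at large $K$. Write $\alpha=c\,2^K/K$ and define

$$
\pi_j(c)=\mathbb P(\mathrm{Poisson}(c)\ge j),\qquad \Sigma_j=\ln2-\frac cK+\ln\pi_j(c), \tag{1}
$$

$$
d_0=1,\qquad d_1=\frac{\ln N}{\ln K},\qquad d_j=NK^{-j/(j-1)}\quad(j\ge2). \tag{2}
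$$

Fix $j$, let $K$ be large, and let $\alpha\le2^K(\ln2-\varepsilon)$. For $d$ between $d_{j-1}$ and $d_j$, with margins specified in Sect. 2.2, the number of $d$-clusters is $\exp\{N(\max(\Sigma_j,0)+o_K(1))\}$.

The same analysis gives infinitely many clustering thresholds. Let $c_j$ solve $\pi_j(c_j)=1/2$. For fixed $c<c_j$ and large $K$, there is exactly one $d$-cluster on the $j$-th step. For $c_j<c<c_{j+1}$, the smallest $d$ connecting all solutions is therefore at the scale $d_j$. In particular, exponentially many constrained clusters at linear distance from each other exist at densities smaller than $\alpha_d$ by a factor of order $\ln K$.

The mechanism is as follows. A solution in which every variable is forced by at least $j$ clauses can be isolated up to distance $d_j$. If instead a positive fraction of the variables are forced by fewer than $j$ clauses, a group of about $d_{j-1}$ of them can be flipped together. This group is a single variable for $j=1$, a cycle for $j=2$, and a self-sustaining droplet for $j\ge3$. The main difficulty is to show this for all solutions simultaneously, and to show that such moves lead to one and the same cluster.

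Several ingredients come from earlier work. Atypical solutions in which every variable is forced were studied by the cavity method, for hypergraph bicoloring, by Braunstein, Dall'Asta, Semerjian and Zdeborová [6]. This is the closest precedent for the case $j=1$. Flippable cycles and isolation by expansion appear in [1,2,16]. We use whitening [12,4] and the rearrangement trees of [17]. Moves applied to two solutions at once are used in [18]. For $j\ge2$, $d_j$ is the order of the critical seed size of bootstrap percolation with threshold $j$ on a random graph of mean degree $K$ [11]. Our second moment calculation is an adaptive version of the weighting of Achlioptas and Peres [3].

Sect. 2 fixes notation and lists the thresholds in Table 1. Sect. 3 gives estimates valid for all assignments at once. Sect. 4 shows that the solutions with many free variables form one cluster, and Sect. 5 shows that every other cluster contains a strongly forced solution. Sect. 6 constructs the constrained clusters. The results are assembled into two theorems in Sect. 7. An appendix proves some estimates on the factor graph.

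## 2 Background

### 2.1 Supports

Let $V$ be the set of variables. The *factor graph* joins each clause to its variables. The *excess* of a subgraph is its number of edges minus its number of vertices.

Given an assignment $\sigma$, the variables of a clause $a$ split into the *true set* $T_a$, whose literals are true, and the set $F_a$ of *false* variables. If $T_a=\{i\}$, the clause is *critical* and is a *support* of $i$. Let $s_i$ be the number of supports of $i$, and call $i$ *free* if $s_i=0$. For $v\ne i$ put

$$
\ell_i(v)=\#\{a:T_a=\{i\},\ v\in F_a\},\qquad g_i(v)=\#\{a:T_a=\{i,v\}\}.
$$

Flipping a free variable $v$ of a solution gives a solution. It leaves $v$ free and changes $s_i$ to $s_i-\ell_i(v)+g_i(v)$.

Write $\sigma\oplus S$ for $\sigma$ with the variables of $S$ flipped. Call $S$ *closed* if every support of every variable of $S$ has a false variable in $S$. Call it *clean* if it contains no true set of size at least two. Let $\sigma$ be a solution. If $\sigma\oplus S$ is a solution, then $S$ is closed. Conversely, if $S$ is closed and clean, then $\sigma\oplus S$ is a solution.

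### 2.2 Scales and thresholds

Let $\mathcal N(d)$ be the number of $d$-clusters. It is nonincreasing in $d$. For a margin $0<\varepsilon<1/2$, the $j$-th step is the range $d_j^-\le d\le d_j^+$, where

$$
d_1^-=1,\quad d_1^+=(1-\varepsilon)d_1,\quad d_2^-=(1+\varepsilon)d_1,\qquad d_j^+=K^{-\varepsilon}d_j,\quad d_{j+1}^-=K^{\varepsilon}d_j\quad(j\ge2). \tag{3}
$$

| $j$ | $c_j$ | step begins near | step ends near |
|---|---|---|---|
| 1 | 0.693 | $1$ | $\ln N/\ln K$ |
| 2 | 1.678 | $\ln N/\ln K$ | $NK^{-2}$ |
| 3 | 2.674 | $NK^{-2}$ | $NK^{-3/2}$ |
| 4 | 3.672 | $NK^{-3/2}$ | $NK^{-4/3}$ |
| 5 | 4.671 | $NK^{-4/3}$ | $NK^{-5/4}$ |

Table 1. For $d$ on the $j$-th step and large $K$, the solution space splits at $\alpha\simeq c_j2^K/K$.

Constants are fixed first, then $K$ is taken large, and then $N\to\infty$. "With high probability" (w.h.p.) and $o(\cdot)$ refer to the last limit. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on neither $K$ nor $N$. Those in $O_K(\cdot)$ may depend on $K$, and $o_K(1)$ tends to zero as $K\to\infty$.

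## 3 Statistical analysis

The first lemma concerns the factor graph alone and is proved in Appendix A.

**Lemma 1.** *Fix $\beta\in(0,1]$. There is $x_0=x_0(\beta)>0$ such that, for large $K$ and $\alpha\le2^K$, each of the following holds w.h.p.*

*(G1) Every subgraph with $n<N$ edges has excess at most $2Kn/\ln(N/n)$.*

*(G2) If $n$ clauses each have at least $\beta K$ variables in a set $X$, then $|X|\ge\min(\beta Kn/2,\,x_0N)$.*

*(G3) Given $\xi>0$, and with $\eta=\eta(\xi,K)>0$ small enough, any $m\le\eta N$ variables have total degree at most $\xi m\ln(N/m)$. In particular all degrees are at most $\ln N$.*

*(G4) All but $o(N)$ variables are tree-like, meaning that their neighborhood of radius $\ln\ln N$ is a tree.*

From here to the end of Sect. 5 we fix $\bar c\ge1$ and assume $c\le\bar c$. All constants are uniform in such $c$.

**Lemma 2.** *Fix $\xi>0$. For large $K$, w.h.p. every assignment has the following properties.*

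*(U1) For $1\le t\le K$, at most $N(1+2\bar cK^{t-1}/t!)$ clauses have $|T_a|=t$. In particular $\sum_is_i\le C_0N$, where $C_0=1+2\bar c$.*

*(U2) For every $A\subseteq V$, all but $N/\sqrt K$ critical clauses satisfy $\big||F_a\cap A|-K|A|/N\big|\le\xi K$.*

*(U3) For every $w:V\to[0,1]$, all but $\xi N$ variables $v$ satisfy*

$$
\Big|\sum_iw_i\ell_i(v)-\frac KN\sum_iw_is_i\Big|\le\xi K,\qquad \Big|\sum_iw_ig_i(v)-\frac{cK}N\sum_iw_i\Big|\le\xi K .
$$

*Proof.* The count in (U1) is binomial with mean $\mu\le cNK^{t-1}/t!$. It exceeds $2\mu+N$ with probability at most $e^{(e-1)\mu-2\mu-N}\le e^{-N}$. The number of exceptions in (U2) is binomial, with mean at most $2\bar cNe^{-\xi^2K}$ by Hoeffding's inequality. It exceeds $N/\sqrt K$ with probability at most $(2e\bar c\sqrt Ke^{-\xi^2K})^{N/\sqrt K}\le5^{-N}$. Union bounds give (U1) and (U2).

Since (U2) holds for every fixed $\xi$, these two properties give, for all $A$ and $w$,

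$$
\sum_{v\in A}\sum_iw_i\ell_i(v)=\frac{K|A|}N\sum_iw_is_i+o_K(1)KN .
$$

For given $\sigma,A,B$, the quantity $\sum_{v\in A}\sum_{i\in B}g_i(v)$ is a sum of independent terms in $\{0,1,2\}$, with mean $c(K-1)|A||B|/N+O_K(1)$. By Bernstein's inequality it is within $O(\sqrt KN)$ of its mean, except with probability $9^{-N}$. A union bound and integration over the level sets of $w$ give

$$
\sum_{v\in A}\sum_iw_ig_i(v)=\frac{cK|A|}N\sum_iw_i+o_K(1)KN .
$$

Take for $A$ the set on which one of the four one-sided bounds in (U3) fails. Then $\xi K|A|\le o_K(1)KN$, which proves (U3). ∎

Below, Lemmas 1 and 2 are used for finitely many values of their parameters, and we assume their conclusions.

## 4 The liquid cluster

### 4.1 Creating free variables

A *state* is a solution or an ordered pair of solutions. For a pair, $s_i$, $\ell_i$ and $g_i$ are summed over the two coordinates, so "free" means free in both. A *move* flips one free variable in all coordinates. Put

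$$
\lambda=4\bar c,\qquad\theta=\frac1{1+\lambda},\qquad p(u)=\frac u4\,\theta^{2C_0/u},\qquad p=p(1),
$$

and for $U\subseteq V$ define the potential $\Pi_U=\sum_{i\in U}\theta^{s_i}$.

If $|U|\ge uN$, Jensen's inequality and (U1) give $\Pi_U\ge4p(u)N$. Suppose that the number $n_U$ of free variables in $U$ is less than $p(u)N$. Then

$$
\frac1N\sum_{i\in U}\theta^{s_i}(\lambda s_i-2\bar c)\ \ge\ \frac{2\bar c}N(\Pi_U-2n_U)\ \ge\ 4p(u). \tag{4}
$$

**Lemma 3.** *Fix $u,\beta>0$ and let $K$ be large. Let $|U|\ge uN$ and $|P|\le N/K$. From any state with at least $\beta N$ free variables, moves outside $P$ lead to a state with at least $p(u)N$ free variables in $U$.*

*Proof.* For integers $\ell,g\ge0$ we have $(1+\lambda)^{\ell-g}-1\ge\lambda\ell-g-\lambda\ell g$. A move at $v$ therefore increases $\Pi_U$ by at least

$$
\sum_{i\in U}\theta^{s_i}\big(\lambda\ell_i(v)-g_i(v)\big)-\lambda\sum_i\ell_i(v)g_i(v).
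$$

If $v$ is tree-like, it shares at most one clause with $i$. The product $\ell_i(v)g_i(v)$ is then zero, unless this clause has true set $\{i\}$ in one coordinate and $\{i,v\}$ in the other, in which case it is one. By (U1) these products sum to at most $2C_0N$ over all $i$ and all tree-like $v$. So the last sum is at most $\sqrt K$ for all but $o_K(1)N$ variables.

Let $n_0$ be the number of free variables, and suppose that $n_U<p(u)N$ and $n_0\ge5\xi N$. Apply (U3) in each coordinate, to the weights $\theta^{s_i}1_{i\in U}$ and to the weights $1_{s_i=0}$. For small $\xi$, (4) shows that some free $v\notin P$ has both of the following properties:

- its flip raises $\Pi_U$ by at least $p(u)K$;
- its flip lowers $n_0$ by at most $2\bar cKn_0/N+2\xi K\le4\bar cKn_0/N$.

Since $\Pi_U\le N$, at most $N/(p(u)K)$ such moves can be made in succession. During them $n_0\ge\beta e^{-5\bar c/p(u)}N$. Choose $\xi$ so that this exceeds $5\xi N$. Then the process can stop only because $n_U\ge p(u)N$. ∎

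### 4.2 Uniqueness

**Proposition 4.** *Fix $\beta>0$. For large $K$, w.h.p. all solutions with at least $\beta N$ free variables lie in one 1-cluster.*

We call the $d$-cluster that contains these solutions *liquid*.

*Proof.* Suppose that two such solutions $\sigma,\tau$ lie in different 1-clusters. Apply Lemma 3 to $\tau$, with $U$ the free set of $\sigma$. Then apply it to the resulting pair, with $U=V$. This gives a pair, with one coordinate in each cluster, that has at least $pN$ free variables. Among such pairs choose one whose disagreement set $\Delta\neq\emptyset$ is smallest. Moves do not change $\Delta$.

We shall modify this pair while enlarging a set $P$ of *pinned* variables, initially empty and always of size less than $N/K-1$. Let $\mathcal R$ be the set of pairs with at least $pN/2$ free variables that can be reached from the current pair by moves outside $P$. A variable is *stuck* if its values are constant on $\mathcal R$. Passing to another member of $\mathcal R$ and enlarging $P$ can only shrink $\mathcal R$, so stuck variables stay stuck. Moreover,

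$$
\text{if }v\notin P\text{ is free in a member of }\mathcal R,\text{ then }v\text{ is not stuck and }v\notin\Delta. \tag{5}
$$

Indeed, one flip changes the number of free variables by at most $K\ln N$. For the first claim, flip $v$ and apply Lemma 3 outside $P\cup\{v\}$. For the second, flip $v$ in one coordinate only and apply Lemma 3. If $v\in\Delta$, this contradicts minimality.

*Step 1: attacking a variable.* Let $i\notin P$ be stuck or in $\Delta$. Go through the clauses $a$ containing $i$, and for each of them through the two coordinates.

- If a stuck variable other than $i$ satisfies $a$ in this coordinate, do nothing.
- Otherwise, if $a$ contains a variable $v\ne i$ that is not stuck, pass to a member of $\mathcal R$ in which $v$ satisfies $a$ in this coordinate, and pin $v$.
- Otherwise stop, and call $a$ the *witness* of $i$.

If the attack never stopped, $i$ would end up free, contrary to (5). So there is a witness. Its other variables are stuck and false in the coordinate concerned. Hence $i$ is stuck too, and the witness supports $i$ in that coordinate from then on.

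Let $L$ be the set of variables attacked so far, and $m=|L|$. Then $L\cap P=\emptyset$, and there are at least $m/2$ distinct witnesses. Each clause creates at most two pins in the whole process, and a clause that creates a pin meets $L$. Use (G3) with $\xi=1/(100K^2)$, and take $\eta$ small enough. For $1\le m\le\eta N$ we get $|P|<N/K-1$ and

$$
m+|P|\le3\xi m\ln(N/m). \tag{6}
$$

*Step 2: a counting bound.* We claim that for $1\le m\le\eta N$ there is no set $Y$ such that

$$
L\subseteq Y\subseteq V\setminus P,\qquad|Y|\le3(m+|P|),\qquad Y\cup P\text{ contains at least }|Y|/8\text{ clauses}. \tag{7}
$$

Otherwise let $W$ consist of $\lceil|Y|/8\rceil$ of these clauses. Form a subgraph from all edges of $W$, the edge from each pin to the clause that created it, and one edge to $L$ from each pin-creating clause outside $W$. Its excess is at least $(K-3)|W|-|Y|\ge m$. By (6) it has $n\le4K(m+|P|)\le12K\xi m\ln(N/m)$ edges, so $\ln(N/n)\ge\frac12\ln(N/m)$. By (G1) its excess is at most $48K^2\xi m<m$. This proves the claim.

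Begin by attacking a variable of $\Delta$. The claim with $Y=L$ shows that some witness contains a variable outside $L\cup P$. That variable is stuck, so we can attack it next. We continue until $m=\lfloor\eta N\rfloor$.

*Step 3: whitening.* By Lemma 3, pass to a member of $\mathcal R$ with at least $pN$ free variables. Let $B_0=V$. Let $B_{t+1}$ consist of $P$ and of the variables that have a support, in either coordinate, contained in $B_t$. These sets decrease.

Since $|V\setminus B_1|\ge pN/2$, (U2) gives $|B_2|\le|P|+2N/\sqrt K$. Then (G2), with parameter 1, gives $|B_{t+1}|\le|P|+4|B_t|/K$ for $t\ge2$. So there is an index $t$, bounded independently of $N$, with

$$
|B_t|\le2|P|+m,\qquad|B_t\setminus B_{t+1}|\le m .
$$

We show that a tree-like variable $v\notin B_{t+1}$ is not stuck. Say that the variables of $B_{n-1}\setminus B_n$ have level $n$. Every support of such a variable contains a variable of lower level. Starting from $v$, choose one of these in each supporting clause, and continue recursively. At most $(\ln N)^{O_K(1)}$ variables are chosen, and none is pinned.

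Suppose first that no chosen variable is in $\Delta$. Each is then false, in both coordinates, in the clause where it was chosen. The choices therefore form a tree directed away from $v$, in which two variables share a clause only if they are parent and child. Flip the chosen variables from the leaves upward. Each is free when its turn comes, and at the end $v$ is free in a member of $\mathcal R$. By (5), $v$ is not stuck. If some chosen variable were in $\Delta$, the same argument would free one of lowest level, contrary to (5).

All variables of $L$ are stuck, so by (G4) the set $Y'=B_{t+1}\setminus P$ has at least $m-o(N)$ elements. Put $Y=L\cup(B_t\setminus P)$. Then $|Y|\le2(m+|P|)$ and $|Y|\le|Y'|+2m\le4|Y'|$. The set $B_t$ contains at least $|Y'|/2\ge|Y|/8$ clauses. Thus $Y$ satisfies (7), a contradiction. ∎

## 5 Stability analysis

A cluster can stay separate from the liquid only if it resists all steps of length $d$. The next proposition gives a necessary condition.

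**Proposition 5.** *Fix $j\ge1$ and $\beta,\varepsilon>0$. For large $K$, w.h.p. the following holds for all $d\ge d_j^-$. Every $d$-cluster other than the liquid one contains a solution in which fewer than $\beta N$ variables have $s_i<j$.*

For $j=1$ this is Proposition 4. In the rest of this section $r=j-1\ge1$.

### 5.1 General formalism

Let $\sigma$ maximize $\Pi=\Pi_V$ in a $d$-cluster that is not liquid. By Proposition 4, used with a smaller constant, $\sigma$ has fewer than $\min(\beta/2,p)N$ free variables. Suppose that at least $\beta N$ variables have $s_i\le r$. We shall find a closed and clean set $S$ with $|S|\le d_j^-$ and $\Pi(\sigma\oplus S)>\Pi(\sigma)$, which is a contradiction.

Call a variable *regular* if:

- it is tree-like and has degree at most $K^22^K$;
- it lies in at most $K\ln K$ critical clauses;
- for each $t\ge1$, it lies in at most $K^{t-1}\ln K$ true sets of size $t$.

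By (G4), (U1) and Markov's inequality, all but $O(N/\ln K)$ variables are regular. Define the *gain* of $v$ as

$$
G(v)=\sum_i\theta^{s_i}\big(\lambda\,1_{i\text{ regular}}\,\ell_i(v)-g_i(v)\big).
$$

Since $\lambda s\theta^s\le1$, (4) and (U3) give $G(v)\ge pK$ for all but $o_K(1)N$ variables.

Gains add up when the flips do not interfere. For a variable $v\in S\setminus\{i\}$ of a clause $a$, say that $(a,v)$ *affects* $i$ if $T_a=\{i\}$ or $\{i,v\}\subseteq T_a\subseteq S\cup\{i\}$. Let $h_i=h_i(S)$ count these pairs, and put

$$
\mathcal E(S)=\sum_{i\text{ regular}}h_i(h_i-1)+\#\{a:|T_a|\ge3,\ |T_a\setminus S|\le1\}.
$$

This quantity increases with $S$. For a closed and clean set $S$ of regular variables,

$$
\Pi(\sigma\oplus S)-\Pi(\sigma)\ \ge\ \sum_{v\in S}G(v)-(1+\lambda)\big(|S|+\mathcal E(S)\big). \tag{8}
$$

To check (8), compare the contributions of each $i$. It contributes at least $-1$ on the left, and at most $\lambda h_i$ to the sum of gains. This settles $i\in S$, and also regular $i$ with $h_i\ge2$. A regular $i\notin S$ with $h_i\le1$ is unaffected, or loses one support, or gains at most one, and the gains account for this. An irregular $i$ loses at most $\theta^{s_i}$ of potential for each clause with $|T_a|\ge2$ and $T_a\setminus S=\{i\}$. These clauses are counted by the gains if $|T_a|=2$, and by $\mathcal E(S)$ otherwise.

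At least $\beta N/3$ regular variables have $1\le s_v\le r$ and $G(v)\ge pK$. Split them into two halves, the second of which we call $A'$, and put $k=\lceil\beta K/20\rceil$. The first half has a subset $A$, with $|A|\ge\beta N/15$, such that

$$
\text{every support of a variable of }A\text{ has at least }k\text{ false variables in }A\text{ and at least }k\text{ in }A'. \tag{9}
$$

To obtain $A$, delete violators of (9) one at a time. Suppose that half of the variables were deleted. Then at least $\beta N/15$ critical clauses would have fewer than $k$ false variables in one of two fixed sets, each of size at least $\beta N/15$. This contradicts (U2).

### 5.2 Instability to cycles

Let $r=1$. Draw an arc $u\to v$ if $v$ is a false variable of a support of $u$. The vertex set of a directed cycle in $A\cup A'$ is closed. Put $n_*=\lceil\ln N/\ln(\beta K/80)\rceil$, so that $n_*+2\le d_2^-$.

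*Growth of clean paths.* Consider a clean directed path in $A$ with at most $n_*$ arcs, and let $a$ be the support of its last variable. Call $v\in F_a$ unusable if it lies on the path, or if adding it destroys cleanness. Together with $a$, the path is a subgraph of the factor graph of excess $-1$. An unusable variable on the path adds one edge to it. Any other unusable variable adds itself, a new clause and three edges. Each raises the excess by one. By (G1), at most $O(K/\ln K)<k/2$ variables are unusable.

Fix $v\in A$, and let $X_t$ be the set of endpoints of clean paths in $A$ that start at $v$ and have $t$ arcs. By (9) and (G2),

$$
|X_{t+1}|\ge\min\big(\beta K|X_t|/80,\ x_0N\big),\qquad x_0=x_0(\beta/40).
$$

Hence $|X_{n_*}|\ge x_0N$. In the same way, one further arc reaches at least $x_0N$ variables of $A'$.

For $u\in A'$, let $Y(u)$ be the set of $v\in A$ from which a clean path with at most $n_*+1$ arcs runs through $A$ and ends at $u$. Double counting gives a constant $\gamma>0$, depending only on $\beta$, such that

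$$
\text{at least }\gamma N\text{ variables }u\in A'\text{ have a support and satisfy }|Y(u)|\ge\gamma N. \tag{10}
$$

*Closing a cycle.* We use the randomness of the formula once more. Fix any assignment $\sigma$ and any disjoint sets $A,A'$. Reveal everything except the false variables of the supports of variables in $A'$. This determines the sets $Y(u)$, and whether (10) holds. If it holds, the probability that no $u\in A'$ has an arc into $Y(u)$ is at most $(1-\gamma)^{(K-1)\gamma N}\le7^{-N}$. There are $6^N$ choices of $(\sigma,A,A')$. So w.h.p. every triple satisfying (10) has such an arc. For our triple this gives a clean directed cycle $S\subseteq A\cup A'$ with $|S|\le d_2^-$.

*The gain.* The clauses meeting $S$, with all their edges, form a connected subgraph with $O_K(\ln N)$ edges. By (G1), we can delete $O_K(1)$ edges so that the cycle of $S$ is its only cycle. After this deletion, each $i$ is affected by at most one pair $(a,v)$ whose edges $ia$ and $av$ both survive. Each deleted edge is used by $O_K(1)$ triples $(i,a,v)$. Also, a clause counted in the second term of $\mathcal E(S)$ must lose an edge. Hence $\mathcal E(S)=O_K(1)$.

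The variables of $S$ are tree-like, so $|S|\to\infty$. The right side of (8) is therefore positive, which proves Proposition 5 for $j=2$.

### 5.3 Instability to droplets

Let $r\ge2$. We flip a sparse set of seeds and let them release other variables by bootstrap percolation. Of the released variables we keep only those needed to satisfy the supports of the seeds.

*The random set.* Put

$$
\kappa=\min\Big(\frac\varepsilon2,\frac1{2r}\Big),\qquad\delta=K^{-r/(r-1)+\kappa},\qquad q_0=\delta,\qquad q_t=\big(1-(1-q_{t-1})^k\big)^r .
$$

Since $q_t\ge(\min(1,kq_{t-1})/2)^r$, we have $q_t=\Omega\big(\min(1,K^{-r/(r-1)+\kappa r^t})\big)$ for each fixed $t$. Choose a constant $t_*$ with $\kappa r^{t_*}\ge2$. Then $q_{t_*}=\Omega(1)$.

In each support of a variable of $A$, fix $k$ false variables in $A$, call them its *children*, and order them uniformly at random. Each variable of $A$ is a *seed*, or *0-active*, with probability $\delta$. For $1\le t\le t_*$, a variable $v\in A$ is *$t$-active* if each of its supports has a $(t-1)$-active child, and a coin with success probability $(1-(1-q_{t-1})^k)^{r-s_v}$ succeeds. All orders, seed indicators and coins are independent. Since neighborhoods are trees, every $v\in A$ is $t$-active with probability exactly $q_t$.

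The *0-certificate* of a seed is the seed itself. The *$t$-certificate* of a $t$-active variable consists of that variable and, for each of its supports, the $(t-1)$-certificate of the first $(t-1)$-active child. Certificates have $O(1)$ elements.

Let $m$ be a constant, chosen below. The *candidates* of a support are its first $m$ children that are $t_*$-active. Let $R$ consist of all seeds and the $t_*$-certificates of all candidates of their supports.

Every element of $R$ ends a *route*. This is a directed path of length $n\le t_*+1$ that starts at a seed, goes to a candidate, and follows its certificate. A given path is a route with probability at most $\delta mk^{-n}$. Indeed, at each step the activities of the $k$ children at the relevant level are independent and identically distributed, their order is uniform, and the conditions imposed by earlier steps are symmetric in them. At most $(K\ln K)^n$ paths of length $n$ end at a given variable of $A$. So the probability that $v$ ends a route satisfies

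$$
\mathbb P(v\in R)\le\rho:=\delta(\ln K)^{O(1)},\qquad\text{and}\qquad y:=K\rho\ln K=K^{-1/(r-1)+\kappa+o_K(1)} . \tag{11}
$$

Note that $y$ is a negative power of $K$.

We need one independence property. Let $i$ be regular, let $i\in T_a$, and let $v\ne i$ be a variable of $a$. Let $E_{a,v}$ be the event that $v$ ends a route which avoids $a$. In the tree around $i$, a directed path cannot leave the branch hanging from $v$, because $a$ is not a support of $v$. Hence

$$
E_{a,v}\text{ depends only on the choices made in the branch hanging from }v. \tag{12}
$$

If $|T_a|\ge2$, no route uses $a$, and $E_{a,v}$ is the event $v\in R$.

*Removing conflicts.* Call $v\in A$ *threatened by $b$* if $v\in T_b$, $|T_b|\ge2$ and $T_b\setminus\{v\}\subseteq R$. For each support $a$ of each $i\in A$ we define bad events, each with a set of *anchors* in $A$.

1. The clause $a$ has fewer than $m$ candidates. The anchor is $i$.
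2. For each list $(v_l,b_l)_{l\le m}$ with $v_l\in T_{b_l}\subseteq A$: for every $l$, the variable $v_l$ lies in the certificate of the $l$-th candidate of $a$ and is threatened by $b_l$. The anchors are $i$ and the elements of the sets $T_{b_l}$.

Each bad event is determined by the choices within $2t_*+2$ parent–child steps of its anchors, ignoring directions. We call any event with this property *anchored*, and write $|E|$ for its number of anchors. At most $\Lambda=K^{8t_*+8}$ variables lie within $4t_*+4$ such steps of a given one.

Give each bad event the weight $x_E=2^{|E|}\mathbb P(E)$. An event of the first kind has probability $e^{-\Omega(K)}$. For the second kind, apply (12) at each $v_l$. The branches concerned are disjoint from one another and from the descendants of $i$ that determine the certificates. So the probability is at most $\prod_l\rho^{|T_{b_l}|-1}$ times the probability that every $v_l$ lies in its certificate. The latter probabilities sum to $O(1)$ over $v_1,\dots,v_m$. Regularity gives, for every $v\in A$,

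$$
\sum_{b:\ v\in T_b,\ |T_b|\ge2}|T_b|\,2^{|T_b|}\rho^{|T_b|-1}=O(y). \tag{13}
$$

The events of the second kind that belong to a given $i$ therefore have total weight $O(y^m)$. Those in which a given variable lies in some $T_{b_l}$ have total weight $O(\Lambda y^m)$: choose $b_l$ and $v_l$ by (13), and then $i$ in at most $\Lambda$ ways. Choose the constant $m$ so large that the bad events with any given anchor have total weight at most $K^{-10}/\Lambda$.

We now use the Lovász local lemma in the form given in [9]. Write $E\sim F$ if the two events depend on a common independent choice. If $\mathbb P(E)\le x_E\prod_{E'\sim E}(1-x_{E'})$ for all bad $E$, then with positive probability no bad event occurs. Moreover, the law $\mathbb P^*$ conditioned on this satisfies $\mathbb P^*(F)\le\mathbb P(F)\prod_{E\sim F}(1-x_E)^{-1}$ for every event $F$.

Here the product over the bad events adjacent to an anchored event $F$ is at least $(1-K^{-10})^{|F|}$. So the hypothesis holds, and

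$$
\mathbb P^*(F)\le(1-K^{-10})^{-|F|}\,\mathbb P(F)\le2^{|F|}\,\mathbb P(F). \tag{14}
$$

Under $\mathbb P^*$, let $S\subseteq R$ consist of the unthreatened seeds, and of those certificates used to define $R$ that contain no threatened variable. Then $S$ is clean. It is also closed. Each support of a seed has a candidate in $S$, because no bad event occurs. Each support of any other element of $S$ has a child in the same certificate.

*Size and gain.* Apply the first bound in (14) to the event that $v$ is not a seed. Since $\delta\ge K^{-2}$, it gives $\mathbb P^*(v\text{ is a seed})\ge\delta/2$. By (12)–(14), $v$ is a threatened seed with $\mathbb P^*$-probability $O(\delta y)$. Therefore

$$
\mathbb E^*|S|\ge\delta|A|/3 . \tag{15}
$$

By (14), the $\mathbb P^*$-probability of having at least $n=\lceil6\delta N\rceil$ seeds is at most $\binom Nn(2\delta)^n$, which is exponentially small in $N$. Outside this event $|S|=O(\delta N)\le d_j^-$.

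It remains to bound $\mathcal E(S)\le\mathcal E(R)$. For regular $i$, let $h_i'$ count the pairs $(a,v)$ of $h_i(R)$ for which $E_{a,v}$ occurs. A route can reach $v$ through a support $a$ of $i$ only if $i\in R$, and at most $m+t_*$ children of $a$ are reached in this way. Hence $h_i(R)\le h_i'+O(1)\,1_{i\in R}$, and

$$
h_i(R)\big(h_i(R)-1\big)=O\big(1_{i\in R}+h_i'(h_i'-1)\big).
$$

Expand $h_i'(h_i'-1)$ as a sum of indicators of intersections of events $E_{a,v}$. By (11), (12), (14) and regularity, its $\mathbb P^*$-mean is at most

$$
\Big(2\rho K\ln K+\ln K\sum_{t\ge2}t(2K\rho)^{t-1}\Big)^2+\ln K\sum_{t\ge3}t^2(2K\rho)^{t-1}=O(y^2).
$$

Similarly, by (U1), the second term of $\mathcal E(R)$ has mean $O(N)\sum_{t\ge3}t(2K\rho)^{t-1}=O(Ny^2)$. Thus

$$
\mathbb E^*\mathcal E(S)=O\big(N(\rho+y^2)\big)=o_K(1)\,K\delta N .
$$

With (8) and (15), the mean increase of $\Pi$ is $\Omega(K\delta N)$. The increase never exceeds $N$, so it is positive for some outcome with $|S|\le d_j^-$. This completes the proof of Proposition 5. ∎

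## 6 Constrained clusters

In this section $c$ need not be bounded.

**Proposition 6.** *Fix $j\ge1$ and $\varepsilon>0$. Let $K$ be large, and let $\alpha$ be such that $\Sigma_j\ge\varepsilon$. W.h.p. there are a set $V'$ of at least $(1-\varepsilon)N$ variables and at least $e^{N(\Sigma_j-\varepsilon)}$ assignments $\sigma$ of $V'$ with two properties. Each $\sigma$ extends to a solution. Every solution either agrees with $\sigma$ on $V'$ or differs from it on more than $d_j^+$ variables of $V'$.*

The hypothesis implies $\ln2<c<K\ln2$. Let $\beta>0$ be small in terms of $j$ and $\varepsilon$.

We calculate in the model in which each of the $K$ *slots* of a clause holds an independent uniform literal. Our model is obtained from it by conditioning on the absence of repeated variables in a clause. This event has probability bounded away from zero as $N\to\infty$, so events of probability $o(1)$ transfer to our model.

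### 6.1 Regularization

Let $q$ be the power of two with $K\le q<2K$, and put $J=\max(j,2)$ and $n_0=J(q+1)$. The first $\lfloor\beta M\rfloor$ clauses form a *reserve*, and each of them is *owned* by its first literal. Start with $Q=\emptyset$. While some variable outside $Q$ has a literal that owns fewer than $n_0$ clauses avoiding $Q$, add this variable to $Q$. At the end put $V'=V\setminus Q$ and $N'=|V'|$.

In the model with distinct variables, the following hold w.h.p.:

$$
\begin{gathered}|Q|\le3e^{-K^2}N;\qquad\text{at most }N/K\text{ clauses meet }Q;\\ \text{one assignment of }Q\text{ satisfies all clauses with at least }K-3\text{ slots in }Q.\end{gathered} \tag{16}
$$

Indeed, a literal owns a binomial number of clauses with mean $\Omega(2^K/K)$. By Chernoff's bound and bounded differences, at most $n=\lceil e^{-K^2}N\rceil$ variables have a literal that owns fewer than $2n_0$. Any other variable added to $Q$ has a literal owning $n_0$ clauses that contain earlier members of $Q$. The first $n$ such variables would give a subgraph with $2n_0n$ edges and excess at least $(n_0-2)n$, contrary to (G1). This proves the first claim. The probability that some set of $3e^{-K^2}N$ variables meets $N/K$ clauses is at most $2^N(3eK^22^Ke^{-K^2})^{N/K}=o(1)$, which proves the second. The third follows from Hall's theorem and (G2) with parameter $1/2$.

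Return to independent slots. Reveal the owners, the set $Q$, and all slots occupied by variables of $Q$. The construction of $Q$ uses no further information, so the remaining slots are independent uniform literals on $V'$. It suffices to prove the proposition conditionally on any revealed data that satisfy (16).

Fix the assignment of $Q$ from (16), and discard the clauses with at least $K-3$ slots in $Q$. For each literal on $V'$, arrange $n_0$ of its owned clauses that avoid $Q$ into $J$ *groups* of $q+1$. Call the clauses that avoid $Q$ and are not in the reserve *ordinary*.

### 6.2 Weights

Let $\sigma\in\{\pm1\}^{V'}$, and write $x_l=\pm1$ for the truth value of slot $l$ of a clause. We define a weight $W^\sigma\ge0$ of mean one, as a product of conditional probability densities. The densities have no Fourier components of low degree, which will make the second moment asymptotically equal to one.

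Let $e_0\in\{\pm1\}^K$ be the all-false pattern, and let $e_l$ be the pattern in which only slot $l$ is true. There are functions $\phi_0,\dots,\phi_K$ on $\{\pm1\}^K$ such that

$$
\phi_l(e_{l'})=1_{l=l'},\qquad|\phi_l|\le2K^42^{-K}\text{ elsewhere},\qquad|\hat\phi_l(I)|\le2^{1-K},\qquad\hat\phi_l(I)=0\text{ for }|I|\le4. \tag{17}
$$

To construct them, subtract from each indicator $1_{e_l}$ its Fourier components of degree at most four. This changes it by at most $K^42^{-K}$ at each point. The matrix of values of the resulting functions at $e_0,\dots,e_K$ therefore has an inverse with absolute row sums at most 2. Applying this inverse gives (17).

*Ordinary clauses.* Put $c'=(1-2\beta)c$ and $\eta=K^{-7}$. Let $\psi(s)=1$ for $s\ge j$ and $\psi(s)=\eta$ for $s<j$, and define

$$
h(t,s)=\mathbb E\,\psi\big(s+\mathrm{Poisson}(c'(1-t))\big).
$$

By thinning, $h(0,0)\ge\pi_j(c')\ge(1-2\beta)^j\pi_j(c)\ge1/2$.

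Let the ordinary clauses arrive in order, at the points of an independent Poisson process on $[0,1]$ of rate $c'N'2^K/K$. Should they run out, use independent dummy clauses. Let $s_i(t)$ count the supports of $i$ that have arrived by time $t$, and put

$$
b_i(t)=\frac{h(t,s_i(t-)+1)}{h(t,s_i(t-))}\in[1,1/\eta].
$$

A clause with variables $i_1,\dots,i_K$ that arrives at time $t$ gets the weight

$$
w=1-\phi_0(x)+\sum_{l=1}^K\big(b_{i_l}(t)-1\big)\phi_l(x). \tag{18}
$$

This has conditional mean one. It is $0$ on a violated clause, $b_i(t)$ on a support of $i$, and $1+O(K^{12}2^{-K})$ on every other clause.

*Groups.* Let $U^\sigma$ be the set of $i\in V'$ with $s_i(1)<j$. If $j=1$, draw arcs from each variable to the false variables of its first support, and add to $U^\sigma$ all variables on directed cycles of length at most $d_1^+$.

For each $i\in U^\sigma$, every group owned by the true literal of $i$ gets a weight $f$. This is the density of the following law on the truth values of its $(q+1)(K-1)$ unrevealed slots. Take $(u,v)$ uniform in $\mathbb F_q^2$. The $q+1$ elements $z_\infty=v$ and $z_l=u+lv$, for $l\in\mathbb F_q$, are uniform and pairwise independent, and at least one is zero. Fix distinct nontrivial additive characters $\chi_2,\dots,\chi_K$ of $\mathbb F_q$, and give slot $n$ of clause $l$ the value $-\chi_n(z_l)$.

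The Fourier coefficients of $f$ of degrees one and two vanish, and $f\le2^{2K^2}$. Wherever $f>0$, some clause of the group supports $i$.

*Remaining clauses.* A remaining clause that meets $Q$ has at least three unrevealed slots. It gets the weight $1+xx'x''$, where $x,x',x''$ are the truth values of the first three. Every other remaining clause gets the *neutral* weight $1-\phi_0$, constructed as in (17) on its last $K-1$ slots.

Let $W^\sigma$ be the product of all these weights. If $W^\sigma>0$, then $\sigma$ and the fixed assignment of $Q$ form a solution.

### 6.3 The tilted law

Let $\mathbb P^\sigma$ have density $W^\sigma$. Call $\sigma$ *good* if:

1. no dummy clause is used, at least $(1-3\beta)M$ clauses arrive, and $|U^\sigma|\le4\eta N$;
2. $W^\sigma\le\bar W:=\exp\{N(\ln2-\Sigma_j+C\beta)\}$, where $C$ depends only on $j$;
3. no nonempty set of at most $d_j^+$ variables of $V'$ is closed with respect to the supports contained in $V'$.

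**Lemma 7.** *For a suitable $C$, $\mathbb P^\sigma(\sigma\text{ is good})=1-o(1)$, uniformly in $\sigma$.*

*Proof.* Under $\mathbb P^\sigma$ the arrival times keep their law, and $s_i$ jumps at rate $c'b_i(t)$. So the $s_i$ are independent Doob transforms of Poisson processes, and

$$
\mathbb P^\sigma(s_i(1)<j)\le\eta/h(0,0)\le2\eta .
$$

Given these processes, the false variables of the supports are independent and uniform on $V'$. For $j=1$, the expected number of variables on the short cycles is therefore at most $\sum_{n\le d_1^+}K^n=o(N)$. Condition 1 follows.

For condition 2, use $\partial_th(t,s)=-c'(h(t,s+1)-h(t,s))$. It gives

$$
\sum_{\text{jumps of }s_i}\ln b_i=\ln\frac{\psi(s_i(1))}{h(0,0)}+c'\int_0^1(b_i-1)\,dt .
$$

Let $\nu$ be the original arrival intensity of clauses with at least two true slots. Since (18) has mean one,

$$
c'\sum_i(b_i-1)=\frac{c'N'}K-\int(w-1)\,d\nu .
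$$

Using $\ln w\le w-1$, we find that the logarithm of the product of the weights (18) is at most

$$
-N'\ln h(0,0)+\frac{c'N'}K+\Big[\sum(w-1)-\int_0^1\!\!\int(w-1)\,d\nu\,dt\Big],
$$

where the sum runs over the arrivals with at least two true slots. Under $\mathbb P^\sigma$, the bracket is a martingale of variance $O_K(N)$ plus the drift $\iint(w-1)^2\,d\nu\,dt\le K^{O(1)}2^{-K}N$. It is thus at most $\beta N$ w.h.p.

Under condition 1, the weights $f$ and the clauses meeting $Q$ contribute at most $O(\eta K^2N+N/K)$ to $\ln W^\sigma$. There are at most $3\beta M$ neutral weights. They are conditionally independent, and each has $\mathbb P^\sigma$-mean at most $1+2^{3-K}$ by Parseval's identity. By Markov's inequality their product is at most $e^{25\beta N}$ w.h.p. Together with $h(0,0)\ge(1-2\beta)^j\pi_j(c)$, this proves condition 2.

For condition 3, designate for each $i\notin U^\sigma$ its first $j$ supports. For each $i\in U^\sigma$, designate one support in each of its $J$ groups of weight $f$. The false variables of the latter supports are again independent and uniform, because $f$ depends only on truth values.

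If $j\ge2$, the expected number of closed sets of size $n$ is at most

$$
\binom Nn\Big(\frac{Kn}{N'}\Big)^{jn}\le\Big[e(2K)^j\Big(\frac nN\Big)^{j-1}\Big]^n .
$$

For $n\le d_j^+$ the bracket is at most $1/2$, and for fixed $n$ it tends to zero. So the sum over $n$ is $o(1)$.

Let $j=1$, and let $S$ be closed with $1\le|S|\le d_1^+$. Choose one arc into $S$ from each designated support of each variable of $S$. Take a strongly connected component with no outgoing arcs. It contains a cycle, so by the definition of $U^\sigma$ it contains a variable of $U^\sigma$. That variable has two outgoing arcs. The component therefore contains a directed cycle with one directed ear, that is, $n\le d_1^+$ vertices and $n+1$ arcs arranged in one of at most $n^3$ shapes.

All arcs can be generated by giving each variable three independent lists of $K-1$ uniform variables, some of which go unused. The expected number of such configurations is at most

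$$
\sum_{n\le d_1^+}n^3\,\frac{(3K)^{n+1}}{N'}=o(1). \qquad∎
$$

### 6.4 Second moment

Let $\omega=N'^{-1}\sum_i\sigma_i\tau_i$ be the overlap of two assignments. For an unrevealed slot, the product of its truth values under $\sigma$ and $\tau$ has mean $\omega$. We bound the conditional mean of the product of the two weights on each clause or group.

For (18), expand in Fourier series and average over the signs. Only sets $I$ with $|I|\ge5$ contribute, apart from the constant term. In each term the factors $b^\sigma-1$ and $b^\tau-1$ involve at most two slots, and every other slot of $I$ gives a factor $\omega$. Whatever the past, the conditional mean is at most

$$
1+(K+1)^2\eta^{-2}4^{1-K}\sum_{n\ge5}\binom Kn|\omega|^{n-2}\le1+K^{O(1)}4^{-K}(1+|\omega|)^K|\omega|^3 .
$$

The same bound holds for two neutral weights. A clause that meets $Q$ gives $1+\omega^3$.

If a group has weight $f$ for at least one of $\sigma,\tau$, then both of its densities have Fourier coefficients bounded by one, and none of degree one or two. The mean of their product is at most

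$$
1+\sum_{n\ge3}\frac{(2K^2|\omega|)^n}{n!}\le\exp(8K^6|\omega|^3).
$$

Under condition 1 there are at most $8J\eta N$ such groups.

Condition on the arrival times. Integrate first the clauses that do not arrive, and then the arrivals in reverse order. For $|\omega|\le1-\beta$ this gives

$$
\mathbb E\big[W^\sigma W^\tau;\ \sigma,\tau\text{ good}\big]\le\exp\Big\{N|\omega|^3\big(K^{O(1)}(1-\beta/2)^K+O(1/K)\big)\Big\}\le e^{N'|\omega|^3/4}.
$$

For all other pairs the left side is at most $\bar W$.

Put $Z=2^{-N'}\sum_\sigma W^\sigma1_{\sigma\text{ good}}$. Lemma 7 gives $\mathbb EZ=1-o(1)$. If $\omega$ denotes the mean of $N'$ independent fair signs, then

$$
\mathbb EZ^2\le\mathbb E\,e^{N'|\omega|^3/4}+\bar W\,\mathbb P(|\omega|>1-\beta).
$$

The first term tends to one, because $N'|\omega|^3\to0$ in probability and $\mathbb Ee^{N'\omega^2/3}$ is bounded. With $H$ the binary entropy in nats, the second is at most $2^{1-N'}e^{NH(\beta/2)}\bar W$. This tends to zero for small $\beta$, since $\Sigma_j\ge\varepsilon$.

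Hence $Z\to1$ in probability. So w.h.p. at least $2^{N'-1}/\bar W\ge e^{N(\Sigma_j-\varepsilon)}$ good assignments have positive weight, and each of them extends to a solution. The variables of $V'$ on which any other solution differs from such an assignment form a closed set. By condition 3 this set is empty or has more than $d_j^+$ elements. This proves Proposition 6. ∎

## 7 Conclusions

We can now state the dependence of the complexity on $d$. The quantities $\Sigma_j$ and $d_j^\pm$ are defined in (1)–(3), and $c=K\alpha2^{-K}$.

**Theorem 1.** *Fix $j\ge1$ and $0<\varepsilon<1/2$. There is $K_0(j,\varepsilon)$ such that, for $K\ge K_0$ and $0<\alpha\le2^K(\ln2-\varepsilon)$, the following hold w.h.p.*

*(a) For all $d\ge d_j^-$, we have $1\le\mathcal N(d)\le\exp\{N(\max(\Sigma_j,0)+\varepsilon)\}$.*

*(b) If $c\le c_j-\varepsilon$, then $\mathcal N(d)=1$ for all $d\ge d_j^-$.*

*(c) If $\Sigma_j\ge\varepsilon$, then for all $1\le d\le d_j^+$ there are at least $\exp\{N(\Sigma_j-\varepsilon)\}$ constrained $d$-clusters, each with at least $(1-\varepsilon)N$ constant variables.*

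*In particular, $\big|N^{-1}\ln\mathcal N(d)-\max(\Sigma_j,0)\big|\le\varepsilon$ whenever $d_j^-\le d\le d_j^+$.*

*Proof.* The formula is satisfiable w.h.p., since this holds up to density $2^K\ln2-O(K)$ [3]. Part (c) follows from Proposition 6, because a step of length at most $d_j^+$ cannot change the restriction to $V'$ of a solution that extends one of the assignments found there.

Choose $\bar c\ge\max(1,c_j)$ with $\ln\pi_j(\bar c)\ge-\varepsilon/2$. For $c>\bar c$, part (a) follows from Markov's inequality, because the expected number of solutions is $O(e^{N(\ln2-c/K)})$.

For $c\le\bar c$, Proposition 5 gives $\mathcal N(d)\le1+X$, where $X$ counts the assignments in which fewer than $\beta N$ variables have $s_i<j$. If the number of clauses is Poisson with mean $\alpha N$, the $s_i$ are independent Poisson variables of mean $c$. Conditioning on exactly $M$ clauses costs a factor $O_K(\sqrt N)$. Therefore

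$$
\frac1N\ln\mathbb EX\le(1-\beta)\ln\big(2\pi_j(c)\big)+\beta\ln2+H(\beta)+o(1).
$$

Recall that $\ln(2\pi_j(c))=\Sigma_j+c/K$. For small $\beta$ and large $K$, the right side is at most $\max(\Sigma_j,0)+\varepsilon/2$, and it is negative if $c\le c_j-\varepsilon$. Markov's inequality gives (a) and (b). ∎

Let $d^*$ be the least $d\ge1$ for which all solutions form one $d$-cluster. Part (c) with index $j$, and part (b) with index $j+1$, locate it.

**Theorem 2.** *Fix $c>0$ and $0<\varepsilon<1/2$, and let $\alpha=c\,2^K/K$. For $K\ge K_0(c,\varepsilon)$, w.h.p.:*

*(a) if $c<c_1=\ln2$, then $d^*=1$;*

*(b) if $c_1<c<c_2$, then $(1-\varepsilon)\dfrac{\ln N}{\ln K}\le d^*\le(1+\varepsilon)\dfrac{\ln N}{\ln K}$;*

*(c) if $c_j<c<c_{j+1}$ with $j\ge2$, then $NK^{-j/(j-1)-\varepsilon}\le d^*\le NK^{-j/(j-1)+\varepsilon}$.*

Thus both the complexity and the onset of clustering depend on $d$. At large $K$, all choices with $\ln N\ll d\ll N$ lie on the second step and give the same answer to leading order. Bounded $d$ gives a different answer, and linear $d$ gives infinitely many more. As $c$ grows the steps flatten. In the window studied in [13], where $c$ is at least of order $\ln K$, every fixed $\Sigma_j$ reduces to $\ln2-2^{-K}\alpha$, the leading term of the cavity complexity.

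Some questions remain open. Our error term vanishes only as $K\to\infty$, so it does not resolve the corrections to that leading term computed in [13]. We do not describe the crossovers near $d_j$. When $c$ grows with $K$, we also do not treat $d>NK^{-1-\varepsilon}$.

## A Estimates on the factor graph

We prove Lemma 1.

*(G1).* Isolated vertices may be ignored. The expected number of subgraphs with $n$ edges, $v\le n$ variables and $f\le n$ clauses is at most

$$
\binom Nv\binom Mf\binom{vf}n\Big(\frac KN\Big)^n\le(e^5K2^K)^n\Big(\frac nN\Big)^{n-v-f}\le e^{Kn}\Big(\frac nN\Big)^{n-v-f}.
$$

If $n-v-f>2Kn/\ln(N/n)$, this is at most $\min(e^{-Kn},\sqrt{n/N})$. The sum over $v,f,n$ is $o(1)$.

*(G2).* A violation gives a set of $b=xN$ variables, with $x<x_0$, and $n=\lceil2b/(\beta K)\rceil$ clauses that each have at least $\beta K$ variables in it. For given $b$ this has probability at most

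$$
\Big(\frac ex\Big)^b\Big(\frac{eM2^Kx^{\beta K}}n\Big)^n\le\big(Ke^{K+1}4^Kx^{\beta K/2-1}\big)^n\le x^{\beta Kn/4}\le x^{b/2},
$$

provided that $x_0^{\beta/8}\le1/30$ and $K$ is large. The sum over $b$ is $o(1)$.

*(G3).* The total degree of $m$ given variables exceeds $t\ge K\alpha m$ with probability at most $(eK\alpha m/t)^t$. For $t=\xi m\ln(N/m)$ and small $\eta$, this is at most $(m/N)^{3m}$. A union bound over the sets finishes the proof.

*(G4).* A variable that is not tree-like starts a path of length $O(\ln\ln N)$ whose last vertex has an additional edge back to the path. The expected number of these configurations is $(\ln N)^{O_K(1)}=o(N)$. ∎

## References

[1] D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, Proc. FOCS 2008.

[2] D. Achlioptas, M. Molloy, The solution space geometry of random linear equations, Random Structures Algorithms 46 (2015).

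[3] D. Achlioptas, Y. Peres, The threshold for random $k$-SAT is $2^k\log2-O(k)$, J. Amer. Math. Soc. 17 (2004).

[4] D. Achlioptas, F. Ricci-Tersenghi, On the solution-space geometry of random constraint satisfaction problems, Proc. STOC 2006, arXiv:cs/0611052.

[5] D. Achlioptas, F. Vorobyev, The random $k$-SAT threshold, arXiv:2612.21251.

[6] A. Braunstein, L. Dall'Asta, G. Semerjian, L. Zdeborová, The large deviations of the whitening process in random constraint satisfaction problems, J. Stat. Mech. (2016), arXiv:1602.01700.

[7] Z. Chen, N. Mani, A. Moitra, From algorithms to connectivity and back: finding a giant component in random $k$-SAT, Proc. SODA 2023.

[8] J. Ding, A. Sly, N. Sun, Proof of the satisfiability conjecture for large $k$, Ann. of Math. 196 (2022).

[9] B. Haeupler, B. Saha, A. Srinivasan, New constructive aspects of the Lovász local lemma, J. ACM 58 (2011).

[10] M. Ibrahimi, Y. Kanoria, M. Kraning, A. Montanari, The set of solutions of random XORSAT formulae, Ann. Appl. Probab. 25 (2015).

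[11] S. Janson, T. Łuczak, T. Turova, T. Vallier, Bootstrap percolation on the random graph $G_{n,p}$, Ann. Appl. Probab. 22 (2012).

[12] E. Maneva, E. Mossel, M. J. Wainwright, A new look at survey propagation and its generalizations, J. ACM 54 (2007).

[13] S. Mertens, M. Mézard, R. Zecchina, Threshold values of random $K$-SAT from the cavity method, Random Structures Algorithms 28 (2006), arXiv:cs/0309020.

[14] M. Mézard, T. Mora, R. Zecchina, Clustering of solutions in the random satisfiability problem, Phys. Rev. Lett. 94 (2005).

[15] M. Mézard, G. Parisi, R. Zecchina, Analytic and algorithmic solution of random satisfiability problems, Science 297 (2002).

[16] M. Molloy, R. Restrepo, Frozen variables in random Boolean constraint satisfaction problems, Proc. SODA 2013.

[17] G. Semerjian, On the freezing of variables in random constraint satisfaction problems, J. Stat. Phys. 130 (2008).

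[18] C. Wang, Y. Yin, Y. Yu, Y. Zhang, Single-variable connectivity in random $k$-SAT, arXiv:2611.05981.
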